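\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,text={16.8cm,25cm},centering]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tX}{\widetilde{X}}
\allowdisplaybreaks

\begin{document}

\title{Linear Regression with Unit Root Log-Volatility:\\
Sharp Lower Bounds for Convex M-Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurate M-estimation can be in a linear regression whose error scale $\sigma_t$ is the exponential of a unit root index. This is the linear-link case of a heteroscedastic extension proposed by Dong, Gao, Peng and Tu (2021). The standardized errors are iid and independent of the regressors, with median zero, a density of bounded variation and a moment of some positive order. The error of the least absolute deviation (LAD) estimator is shown to be $(\min_t\sigma_t)\exp(n^{\kappa}\Lambda_n)$, where $\Lambda_n$ has a positive limit in law that is built from a Bessel process. The exponent $\kappa$ is $1/4$ with an intercept and stationary regressors, $1/3$ when unit root regressors are added, and $3/8$ when a time trend is added as well. This limit law is a lower bound for every unweighted convex loss with unique minimum at zero, even one chosen with knowledge of the volatility path. A feasible weighted estimator breaks the bound, and is asymptotically minimax under normal errors. If the stationary regressors have a density, least squares on log absolute LAD residuals estimates the volatility index at the rates $n^{3/4}$, $n^{1/2}$ and $n^{3/8}$ in the three designs, instead of the anticipated rate $n$. Deleting one block of dates restores the rate $n$.
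\medskip

{\bf Key words}: Bessel process, least absolute deviation, lower bound, nonstationary volatility, time trend, unit root process
\medskip

{\bf JEL classification}: C13, C22
\end{abstract}

\section{Introduction}

The choice of a loss function is usually regarded as a matter of efficiency. Under regularity conditions, different losses give the same rate of convergence and different asymptotic variances. Dong, Gao, Peng and Tu (2021, hereafter DGPT) develop a theory of this kind for convex losses in the model
\begin{equation}\label{dgpt}
y_t=g_1(x_t^\top\theta_0)+g_2(z_t^\top\beta_0)+e_t,\qquad t=1,\dots,n,
\end{equation}
where $x_t$ is a unit root vector and $z_t$ is driven by the trend $\tau_t=t/n$ and a stationary vector $v_t$. At the end of their Section 3 they propose, without proof, an extension to $e_t=\sigma_1(\vartheta_0^\top x_t)\sigma_2(\pi_0^\top z_t)\varepsilon_t$. Since $\log e_t^2$ again follows a model of the form \eqref{dgpt}, they suggest fitting the mean, fitting the log squared residuals, and carrying the limit theory over. With a linear log-variance link, that theory gives the rate $n$ for $\vartheta_0$.

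We ask how far this approach can go. All links are taken to be linear, so that
\begin{equation}\label{model}
y_t=X_t^\top\gamma_0+e_t,\quad e_t=\sigma_t\varepsilon_t,\quad
\log\sigma_t=Z_t^\top\lambda_0,\quad Z_t=(1,v_t^\top,x_t^\top,\tau_t)^\top,
\end{equation}
where the coefficient $\vartheta_0$ of $x_t$ in $\lambda_0$ is fixed and nonzero. This is the multiplicative model of Harvey (1976) with integrated regressors. Its log-volatility wanders like a random walk, as in Harvey, Ruiz and Shephard (1994). The three types of variables in DGPT give three designs for the mean, each with its own exponent:
\begin{center}
\begin{tabular}{llll}
(S) & stationary: & $X_t=(1,v_t^\top)^\top$, & $\kappa=1/4$;\\
(U) & unit root: & $X_t=(1,v_t^\top,x_t^\top)^\top$, & $\kappa=1/3$;\\
(T) & trend: & $X_t=(1,v_t^\top,x_t^\top,\tau_t)^\top$, & $\kappa=3/8$.
\end{tabular}
\end{center}

The exponents have a simple explanation. The $k$ quietest dates occupy a single episode of length about $k$, during which the log-volatility rises about $\sqrt k$ above its minimum. The LAD fit is pinned down once these dates can offset the signs of all other errors. Measure $x_t$ and $t$ from the bottom of the episode. The other dates then produce scores of order $n^{1/2}$, $n$ and $n^{3/2}$ for the three types of regressors, while the quiet dates can offset $k$, $k^{3/2}$ and $k^2$. Balancing gives $\sqrt k=n^{1/4}$, $n^{1/3}$ and $n^{3/8}$.

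Regression with nonstationary volatility has been studied by Hansen (1995) and Xu and Phillips (2008), whose volatility paths have limits after normalization. Park (2002) and Chung and Park (2007) treat integrable and asymptotically homogeneous functions of a unit root process. The exponential belongs to neither class. Knight (1999) studies LAD regression under heteroscedasticity. The sequel to DGPT (Dong et al., 2023) retains a constant conditional expected curvature of the loss, which fails for LAD in \eqref{model}.

The closest earlier work concerns samples with unequal scales. Mizera and Wellner (1998) characterize consistency of the median, and Hallin and Mizera (2001) study general M-estimators of location. It is known that the median needs about $\sqrt n$ precise observations and that other estimators can do with fewer; see Chierichetti et al.\ (2014) and Devroye et al.\ (2023). For regression, see d'Orsi, Novikov and Steurer (2021) and Compton and Schramm (2026). The exponent $1/4$ can be anticipated from this $\sqrt n$ rule. The rule fails in (U) and (T), because the regressors are nearly collinear over the quiet episode. To our knowledge, the other two exponents, the limit laws in all three designs, and the matching bound over convex losses are new.

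Our contributions, all for model \eqref{model} under the assumptions of Section 2, are as follows. (i) We find the limit law of the logarithm of the LAD error. (ii) We prove that no unweighted convex loss improves on this law, even under normal errors. (iii) We find the exact rates of two-step estimators of $\vartheta_0$ based on LAD residuals, which show that the proposed extension fails in general. The main theorems of DGPT are not contradicted. (iv) We give a lower bound for all estimators of $\gamma_0$, and a modified procedure that attains it up to a factor $\exp\{o_P(n^{1/4})\}$ in general and with the exact constant under normal errors.

Section 2 states the assumptions, Section 3 gives the results, and Section 4 concludes. Appendix A lists the published results that we use, Appendix B contains four lemmas, and Appendix C proves the theorems.

\section{Assumptions for M--estimators}

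Given a loss $\rho_n$, an M-estimator is any
\begin{equation}\label{mest}
\widehat\gamma_\rho\in\arg\min_{\gamma\in\R^p}\ \sum_{t=1}^n\rho_n(y_t-X_t^\top\gamma),
\end{equation}
where $p$ is the dimension of $X_t$. The LAD estimator, with $\rho_n(u)=|u|$, is denoted by $\widehat\gamma$. We write $\|\cdot\|$ for the Euclidean and operator norms, $C$ for constants that may change from line to line, and ``w.p.a.1'' for ``with probability approaching one''.

\medskip
\noindent{\bf Assumption A}. \emph{Let $x_t=x_{t-1}+\sum_{j\ge0}A_j\eta_{t-j}\in\R^d$ with $x_0=O_P(1)$. The $\eta_j$ are iid with mean zero, identity covariance and finite fourth moments. Moreover, $\sum_jj\|A_j\|<\infty$ and $A=\sum_jA_j$ is nonsingular.}

\medskip
This is Assumption A of DGPT without its smoothness condition on the innovations. Put $\Omega=AA^\top$ and $\omega=(\vartheta_0^\top\Omega\vartheta_0)^{1/2}>0$.

\medskip
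\noindent{\bf Assumption B}. \emph{The sequence $v_t$ is strictly stationary and $\alpha$-mixing with $\sum_k\alpha^{1/2}(k)<\infty$. It has finite fourth moments and a nonsingular covariance matrix.}

\medskip
The dependence between $\{v_t\}$ and $\{x_t\}$ is unrestricted, and $v_t$ may be absent.

\medskip
\noindent{\bf Assumption C}. \emph{The $\varepsilon_t$ are iid and independent of $\{x_t,v_t\}$. They have median zero and a density of bounded variation, and $\E|\varepsilon_1|^\nu<\infty$ for some $\nu>0$.}

\medskip
The normal, mixed normal, Student and Cauchy errors simulated by DGPT all qualify. Symmetry is not required.

\medskip
\noindent{\bf Assumption D}. \emph{The function $\rho_n:\R\to[0,\infty)$ is convex and is minimized only at zero. It may depend on $n$, $\lambda_0$, the error law and $Z_1,\dots,Z_n$, but not on the errors.}

\medskip
This covers the squared, $L_p$, Huber, LAD, quantile and expectile losses, with tuning constants that may be chosen from the true volatility path. The essential restriction, shared with DGPT, is that the same convex function is applied at every date.

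\section{Asymptotic theory}

Let $m_n=\min_{t\le n}\log\sigma_t$. By the invariance principle, $m_n/\sqrt n\to_D-\omega|N(0,1)|$. We measure the accuracy of an estimate $\gamma$ by
\[
\Lambda_n(\gamma)=n^{-\kappa}\{\log\|\gamma-\gamma_0\|-m_n\}.
\]

The limits involve the following independent objects. First, $B$ is a Brownian motion on $[0,1]$ with covariance $\Omega$, and $U$ is a standard scalar Brownian motion. Second, $R$ is a two-sided Bessel process: $\{R(s)\}_{s\ge0}$ and $\{R(-s)\}_{s\ge0}$ are the norms of two independent standard Brownian motions in $\R^3$. Third, $Y^\perp$ is a two-sided Brownian motion with covariance $\Omega-\Omega\vartheta_0\vartheta_0^\top\Omega/\omega^2$. Finally, $v$ is a copy of $v_1$, and $\E_v$ is expectation over $v$ alone.

Let $r^*$ minimize $\vartheta_0^\top B$ on $[0,1]$, and let $Y=\Omega\vartheta_0R/\omega+Y^\perp$, so that $\vartheta_0^\top Y=\omega R$. Define a local regressor $X(s,v)$ and a score $G$, both column vectors, as follows.
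\begin{center}
\begin{tabular}{lll}
\toprule
Design & $X(s,v)$ & $G$\\
\midrule
(S) & $(1,v)$ & $N(0,\E X_1X_1^\top)$, independent of the above\\
(U) & $(1,v,Y(s))$ & $\big(0,\,0,\,\int_0^1\{B(r)-B(r^*)\}dU(r)\big)$\\
(T) & $(1,v,Y(s),s)$ & $\big(0,\,0,\,0,\,\int_0^1(r-r^*)dU(r)\big)$\\
\bottomrule
\end{tabular}
\end{center}
For $a\ge0$ and $b\in\R^p$, put
\begin{gather*}
T(a)=\int_\R 1\{\omega R(s)\le a\}ds,\qquad
H(a,b)=\int_\R 1\{\omega R(s)\le a\}\,\E_v|b^\top X(s,v)|\,ds,\\
\xi=\inf\{a\ge0:\ G^\top b\le H(a,b)\text{ for all }b\in\R^p\}.
\end{gather*}
Thus $\xi$ is the lowest volatility level at which the quiet dates can offset the score. By Lemma \ref{limit}, it has a continuous distribution on $(0,\infty)$.

\begin{theo}\label{lad}
Under Assumptions A--C, in each of the designs (S), (U) and (T), every LAD estimator satisfies $\Lambda_n(\widehat\gamma)\to_D\xi$ as $n\to\infty$.
\end{theo}

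The limit does not depend on the error law. In particular, the density at zero, which governs the usual LAD theory, plays no part. The limit is explicit for the sample median.

\begin{cor}\label{median}
Under Assumptions A--C, if $X_t=1$, then $\Lambda_n(\widehat\gamma)\to_D\omega\sqrt{|G|/T_0}$ with $\kappa=1/4$. Here $G\sim N(0,1)$ is independent of $T_0$, and $\E e^{-uT_0}=(\cosh\sqrt{2u})^{-2}$ for $u\ge0$.
\end{cor}

Our main lower bound shows that nothing can be gained by changing the loss.

\begin{theo}\label{convex}
Under Assumptions A--D, in each of the three designs, every sequence of estimators \eqref{mest} satisfies
\[
\limsup_{n\to\infty}P\{\Lambda_n(\widehat\gamma_\rho)\le a\}\le P(\xi\le a)\qquad\text{for all }a>0.
\]
\end{theo}

{\bf Remark}. By Theorem \ref{lad}, LAD attains this bound at every $a$. Other standard losses are far from it. The sum $\sum_te_t$ has conditional density at most $C/\max_t\sigma_t$, so the first normal equation shows that the least squares error exceeds $n^{-4}\max_t\sigma_t$ w.p.a.1. It therefore diverges. For a fixed Huber loss, $\rho'$ is Lipschitz, and $\sum_t\rho'(e_t)$ is a sum of bounded, conditionally independent terms with diverging variance. Its first-order condition then gives an error above $n^{-2}$ w.p.a.1. The LAD error, in contrast, is exponentially small in $\sqrt n$. $\Box$

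\medskip
We next consider the two-step estimator of $\lambda_0$. From now on, $\widehat\gamma$ is a basic solution of the LAD linear program, so that $p$ of the residuals $\widehat e_t=y_t-X_t^\top\widehat\gamma$ vanish. Such a solution exists whenever the design has full rank. Omit the zero residuals and regress $\log|\widehat e_t|$ on $Z_t$. Call the result $\widehat\lambda_{\rm LS}$ or $\widehat\lambda_{\rm LAD}$, according to the loss used in this second step. Rescaling $\varepsilon_t$ changes only the intercept of $\lambda_0$. We normalize $\zeta_t=\log|\varepsilon_t|$ to have mean zero when least squares is used, and median zero when LAD is used.

Let $D_n$ be diagonal, with entries $n$ for $x_t$ and $\sqrt n$ for the other variables. The infeasible least squares estimator $\overline\lambda$ based on $\log|e_t|$ has $D_n(\overline\lambda-\lambda_0)=O_P(1)$, which are the rates in DGPT. Define
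\[
Z(r)=(1,v^\top,B(r)^\top,r)^\top,\qquad \overline Z(r)=\E_vZ(r),\qquad M=\int_0^1\E_v[Z(r)Z(r)^\top]dr.
\]

\begin{theo}\label{twostep}
Let Assumptions A--C hold, and let $v_1$, if present, have a density.
\begin{enumerate}
\item[(1)] In each of the three designs,
\[
n^{1/2-3\kappa}D_n(\widehat\lambda_{\rm LS}-\lambda_0)\to_D\Big(\int_0^\xi T(a)\,da\Big)M^{-1}\overline Z(r^*).
\]
\item[(2)] Suppose also that $\zeta_1$ has a density $f_\zeta$ that is positive and continuous at zero. In designs (U) and (T),
\[
n^{1/2-2\kappa}D_n(\widehat\lambda_{\rm LAD}-\lambda_0)\to_D\frac{T(\xi)}{2f_\zeta(0)}M^{-1}\overline Z(r^*).
\]
\end{enumerate}
In both limits, the block corresponding to $\vartheta_0$ is nonzero with positive probability.
\end{theo}

{\bf Remark}. The exact rates for $\vartheta_0$ are thus $n^{3/4}$, $n^{1/2}$ and $n^{3/8}$ in part (1), and $n^{5/6}$ and $n^{3/4}$ in part (2). Multiplying part (1) by the first row of $M$ also gives
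\[
n^{-3\kappa}\sum_{t=1}^n(Z_t^\top\widehat\lambda_{\rm LS}-\log\sigma_t)\to_D\int_0^\xi T(a)\,da>0.
\]
The average fitted log-volatility is therefore inconsistent in (U), and its error diverges in (T). The cause is that the first-step error, although extremely small, exceeds the true error on about $n^{2\kappa}$ dates. $\Box$

\medskip
We now drop the restriction to M-estimators. Let $V_n=(\sum_tX_tX_t^\top/\sigma_t^2)^{-1}$, and let $\overline\gamma=V_n\sum_tX_ty_t/\sigma_t^2$ be the infeasible generalized least squares estimator.

\begin{theo}\label{all}
Let Assumptions A--C hold, and let $\check\gamma$ be any estimator, which may use $\lambda_0$ and the error law. In each design and for every nonempty open set $O\subset\R^p$,
\[
\inf_{\gamma_0\in O}P_{\gamma_0}\{\|\check\gamma-\gamma_0\|\le n^{-2}e^{m_n}\}\to0.
\]
If $\varepsilon_1\sim N(0,\varsigma^2)$, then also, for all $c>0$,
\[
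\limsup_{n\to\infty}\inf_{\gamma_0\in\R^p}P_{\gamma_0}\{\|V_n^{-1/2}(\check\gamma-\gamma_0)\|^2\le c\varsigma^2\}\le P(\chi_p^2\le c).
\]
\end{theo}

Deleting a few small residuals before taking logarithms is standard advice (Davidian and Carroll, 1987). Here we delete the whole quiet episode, which the zero residuals locate. Let $\widehat t$ be any date with $\widehat e_{\widehat t}=0$. Let $\widetilde\lambda$ be the least squares coefficient of $\log|\widehat e_t|$ on $Z_t$ over the dates with $|t-\widehat t|>n^{4/5}$. Let $\widetilde\gamma$ be the weighted least squares estimator over all dates, with weights $\exp(-2Z_t^\top\widetilde\lambda)$.

\begin{theo}\label{repair}
Under Assumptions A--C, in each design and uniformly in $\gamma_0$,
\[
D_n(\widetilde\lambda-\overline\lambda)\to_P0\qquad\text{and}\qquad\log\|\widetilde\gamma-\gamma_0\|\le m_n+o_P(n^{1/4}).
\]
If in addition $\E\varepsilon_1=0$ and $\E\varepsilon_1^2<\infty$, then $V_n^{-1/2}(\widetilde\gamma-\overline\gamma)\to_P0$.
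\end{theo}

Hence $\widetilde\gamma$ attains the second bound of Theorem \ref{all} under normal errors. Under every error law in Assumption C, Theorem \ref{convex} shows that it improves on each estimator \eqref{mest} by a factor whose logarithm is at least of order $n^\kappa$ in probability.

\section{Conclusion}

When the log-volatility of a linear regression has a unit root, the loss function determines the rate of convergence. LAD is optimal among unweighted convex losses on the scale of $\Lambda_n$. Its distance from the best possible accuracy depends on whether the mean contains stationary, unit root or trending regressors. This distance is large enough to spoil residual-based estimation of the volatility index. Deleting the quiet episode from the variance regression and then reweighting solves both problems.

The results are asymptotic and neglect terms of order $\log n$ against $n^\kappa$, so the limit laws may be rough in moderate samples. Nonlinear links and endogenous errors are not covered.

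{\small
\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5, 875--896.
\item Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{Proceedings of SODA}.
\item Chung, H. and Park, J. Y. (2007). Nonstationary nonlinear heteroskedasticity in regression. \emph{J. Econometrics} 137, 230--259.
\item Ciesielski, Z. and Taylor, S. J. (1962). First passage times and sojourn times for Brownian motion in space and the exact Hausdorff measure of the sample path. \emph{Trans. Amer. Math. Soc.} 103, 434--450.
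\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Davidian, M. and Carroll, R. J. (1987). Variance function estimation. \emph{J. Amer. Statist. Assoc.} 82, 1079--1091.
\item Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28, 821--824.
\item Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59, 1--20.
\item Dong, C., Gao, J., Peng, B. and Tu, Y. (2021). Multiple-index nonstationary time series models: Robust estimation theory and practice. arXiv preprint, November 2021.
\item Dong, C., Gao, J., Peng, B. and Tu, Y. (2023). Robust M-estimation for additive single-index cointegrating time series models. arXiv:2301.06631.
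\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. \emph{Proceedings of ICML}.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\item Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.} 28, 20--68.
\item Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.
\item Hallin, M. and Mizera, I. (2001). Sample heterogeneity and M-estimation. \emph{J. Statist. Plann. Inference} 93, 139--160.
\item Hansen, B. E. (1995). Regression with nonstationary volatility. \emph{Econometrica} 63, 1113--1132.
\item Harvey, A. C. (1976). Estimating regression models with multiplicative heteroscedasticity. \emph{Econometrica} 44, 461--465.
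\item Harvey, A. C., Ruiz, E. and Shephard, N. (1994). Multivariate stochastic variance models. \emph{Rev. Econom. Stud.} 61, 247--264.
\item Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21, 500--510.
\item Knight, K. (1999). Asymptotics for $L_1$-estimators of regression parameters under heteroscedasticity. \emph{Canad. J. Statist.} 27, 497--507.
\item Mizera, I. and Wellner, J. A. (1998). Necessary and sufficient conditions for weak consistency of the median of independent but not identically distributed random variables. \emph{Ann. Statist.} 26, 672--691.
\item Park, J. Y. (2002). Nonstationary nonlinear heteroskedasticity. \emph{J. Econometrics} 110, 383--415.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.
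\item Xu, K.-L. and Phillips, P. C. B. (2008). Adaptive estimation of autoregressive models with time-varying variances. \emph{J. Econometrics} 142, 265--280.
\end{list}
}

\section*{Appendix A: Preliminaries}

We use the following published results.
\begin{enumerate}
\item[(P1)] (Einmahl, 1989.) On a suitable probability space, the partial sums of centred iid vectors with finite fourth moments are, up to time $n$, almost surely within $o(n^{1/4})$ of a Brownian motion with the same covariance.

\item[(P2)] (Doukhan, Massart and Rio, 1994.) For a centred, strictly stationary sequence with finite fourth moments and $\sum_k\alpha^{1/2}(k)<\infty$, the partial sum process divided by $\sqrt n$ converges weakly to a multiple of Brownian motion. In particular, sums over intervals of length $o(n)$ in $[1,n]$ are uniformly $o_P(\sqrt n)$.

\item[(P3)] (Denisov, 1984; Imhof, 1984.) Given the time of the minimum of a standard Brownian motion on $[0,1]$, the two pieces of the path seen from the minimum are independent Brownian meanders. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process on the same interval.

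\item[(P4)] (Erd\H{o}s, 1945.) Let $S_t$ be independent fair signs, and let at least $k$ of the numbers $a_t$ satisfy $|a_t|\ge a>0$. Then $\sum_ta_tS_t$ falls in a given interval of length $L$ with probability at most $C(1+L/a)/\sqrt k$.

\item[(P5)] (Anderson, 1955.) If $\Z$ is closed, convex and symmetric about zero, and $\Sigma'\succeq\Sigma\succeq0$, then $P\{N(0,\Sigma')\in g+\Z\}\le P\{N(0,\Sigma)\in\Z\}$ for every $g$.

\item[(P6)] (Ciesielski and Taylor, 1962.) The total time spent in the unit ball by a standard Brownian motion in $\R^3$ has Laplace transform $1/\cosh\sqrt{2u}$.
\end{enumerate}

\section*{Appendix B: Lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

Given $(B,Y)$, the vector $G$ is $N(0,\Sigma)$ for a matrix $\Sigma\ne0$. Define
\[
\mu(a)=\min_{\|b\|=1}\{H(a,b)-G^\top b\},\qquad \Z_a=\{g:\ g^\top b\le H(a,b)\text{ for all }b\}.
\]

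\begin{lemma}\label{limit}
Under Assumptions A and B, the following hold almost surely.
\begin{enumerate}
\item[(1)] For all $(b_0,b_1,b_2)\ne0$, the set $\{s:b_0+b_1^\top Y(s)+b_2s=0\}$ is Lebesgue null.
\item[(2)] $T$ and $H$ are finite and continuous, and $H(a,\cdot)$ is a norm for every $a>0$.
\item[(3)] $\mu$ is continuous and strictly increasing, and $\xi\in(0,\infty)$ is its only zero.
\end{enumerate}
Moreover, $P(\xi\le a)=P(G\in\Z_a)$ and $P(\xi=a)=0$ for every $a>0$.
\end{lemma}

\begin{proof}
For distinct nonzero $s_1,\dots,s_{d+2}$, the $Y(s_i)$ have a joint density. The vectors $(1,Y(s_i),s_i)$ are therefore almost surely linearly independent. By Fubini's theorem, almost surely this holds for almost all such tuples. A set in (1) of positive measure would contradict it.

Since $R(s)\to\infty$ as $|s|\to\infty$, $T$ and $H$ are finite. By (1), all level sets of $R$ are null, which gives continuity and $H(0,\cdot)=0$. For $b\ne0$, part (1) and the nonsingular covariance of $v$ give $\E_v|b^\top X(s,v)|>0$ for almost all $s$. Hence $H(a,b)$ is strictly increasing in $a$. This proves (2), and shows that $\mu$ is continuous and strictly increasing with $\mu(0)=-\|G\|<0$.

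By Brownian scaling, $H(a,\cdot)$ has the law of $a^2H(1,J_a\,\cdot)$, where $J_a$ is diagonal with entries among $1,a,a^2$. Thus $\mu(a)\to\infty$, which proves (3). Finally, $\xi\le a$ means $G\in\Z_a$, and $\xi=a$ means $G\in\partial\Z_a$. Each ray from zero meets $\partial\Z_a$ once, so this boundary is null for $N(0,\Sigma)$.
\end{proof}

The Beveridge--Nelson decomposition writes $x_t$ as $A\sum_{j=1}^t\eta_j$, plus a fixed random vector, plus a stationary term with finite fourth moments. The maximum of such a stationary term over $t\le n$ is $o_P(n^{1/4})$. By (P1), we may therefore construct a Brownian motion $W$ with covariance $\Omega$ such that
\begin{equation}\label{strong}
\max_{t\le n}\|x_t-W(t)\|+\max_{t\le n}\|v_t\|=o_P(n^{1/4}).
\end{equation}
We may also take the $\varepsilon_t$ independent of the $\sigma$-field $\G$ generated by $W$ and the regressors.

Let $t^*$ minimize $\vartheta_0^\top W$ on the real interval $[0,n]$. Unless stated otherwise, $K=n^{2\kappa}$. Put
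\begin{gather*}
B_n(r)=\frac{W(nr)}{\sqrt n},\qquad Y_n(s)=\frac{W(t^*+Ks)-W(t^*)}{\sqrt K}\quad(0\le t^*+Ks\le n),\\
s_t=\frac{t-t^*}{K},\qquad h_t=\frac{\log\sigma_t-m_n}{\sqrt K}.
\end{gather*}
Let $\tX_t$ consist of the first $p$ entries of $(1,v_t,\{x_t-W(t^*)\}/\sqrt K,s_t)$. Then $\tX_t=P_nX_t$ for an invertible $\G$-measurable matrix $P_n$. For a Lipschitz function $\varphi:\R\to\R$, define
\[
H_n^\varphi(a,b)=\frac1K\sum_{t:\,h_t\le a}\varphi(b^\top\tX_t),\qquad
H^\varphi(a,b)=\int_\R1\{\omega R(s)\le a\}\E_v\varphi(b^\top X(s,v))\,ds.
\]
We write $H_n$ when $\varphi=|\cdot|$. With the fair signs $S_t={\rm sgn}(\varepsilon_t)$, define also
\[
c_t=\frac{\sqrt n}{K}\tX_t,\qquad \Sigma_n=\frac1n\sum_tc_tc_t^\top,\qquad G_n=\frac1{\sqrt n}\sum_tc_tS_t=\frac1K\sum_t\tX_tS_t.
\]

\begin{lemma}\label{local}
Let Assumptions A--C hold.
\begin{enumerate}
\item[(1)] For every $a\ge0$, $\max\{|s_t|:h_t\le a\}=O_P(1)$.
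\item[(2)] $(B_n,t^*/n,H_n^\varphi)\to_D(B,r^*,H^\varphi)$, with respect to uniform convergence on compact sets, and jointly for any finite set of functions $\varphi$.
\item[(3)] Jointly with (2), $(\Sigma_n,G_n)\to_D(\Sigma,G)$. Also, $n^{-1}\sum_t\|c_t\|^4=O_P(1)$.
\end{enumerate}
Parts (1) and (2) remain true in every design if $K$ is replaced by $\sqrt n$.
\end{lemma}

\begin{proof}
The Bessel limit at a Brownian minimum appears in Asmussen, Glynn and Pitman (1995). We derive the joint version needed here. The process $B-\Omega\vartheta_0\vartheta_0^\top B/\omega^2$ is a Brownian motion independent of $\vartheta_0^\top B$. By (P3), given $r^*=r$, the path $\{B(r+s)-B(r):-r\le s\le1-r\}$ has a density $p_r$ with respect to the law of $Y$ on that interval. This path determines $B$.

Let $Y^\epsilon(s)=\epsilon^{-1/2}Y(\epsilon s)$, which has the law of $Y$. Take bounded functionals $f_1$ and $f_2$, where $f_2$ depends only on the path over $[-L,L]$. Then $f_2(Y^\epsilon)$ is measurable for $\sigma\{Y(s):|s|\le\epsilon L\}$. By Blumenthal's law, these $\sigma$-fields decrease to a trivial one as $\epsilon\downarrow0$. Reverse martingale convergence gives
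\[
\E[p_r(Y)f_1(Y)f_2(Y^\epsilon)]\to\E[p_r(Y)f_1(Y)]\,\E f_2(Y).
\]
Taking $\epsilon=K/n$ and integrating over $r$ yields $(B_n,t^*/n,Y_n)\to_D(B,r^*,Y)$.

The probability that $\vartheta_0^\top Y^\epsilon(s)\le a+1$ for some $|s|>L$ does not depend on $\epsilon$, and tends to zero as $L\to\infty$. By integrability of $p_r$ and dominated convergence in $r$, the same probability for $Y_n$ tends to zero uniformly in $n$. Moreover, $\sqrt K\ge n^{1/4}$, so \eqref{strong} and the Brownian modulus of continuity give
\begin{equation}\label{approx}
\max_t|h_t-\vartheta_0^\top Y_n(s_t)|+\max_t\big\|\{x_t-W(t^*)\}/\sqrt K-Y_n(s_t)\big\|=o_P(1).
\end{equation}
This proves (1).

For (2), part (1) lets us restrict the sum to $|s_t|\le L$. Since $\sqrt n\le K=o(n)$, (P2) gives
\begin{equation}\label{blocks}
\max_I\Big|\sum_{t\in I}\{\varphi(c+u^\top v_t)-\E\varphi(c+u^\top v_1)\}\Big|=o_P(K),
\end{equation}
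where $I$ ranges over all intervals of length at most $2LK$ in $[1,n]$. The same bound holds for $\|v_t\|-\E\|v_1\|$. The Lipschitz property and a finite net then make \eqref{blocks} uniform over bounded $(c,u)$.

First replace $1\{h_t\le a\}$ by $\varphi_0(h_t)$, with $\varphi_0$ bounded and Lipschitz. Divide $[-L,L]$ into short intervals, freeze $s$ and $Y_n(s)$ on each, and use \eqref{approx} and \eqref{blocks}. Letting the mesh decrease shows that the restricted sum equals
\[
\int_{-L}^L\varphi_0(\vartheta_0^\top Y_n(s))\,\E_v\varphi(b^\top X^{(n)}(s,v))\,ds+o_P(1)
\]
uniformly over bounded $b$, where $X^{(n)}$ is $X$ with $Y_n$ in place of $Y$. The integral is a continuous functional of $Y_n$. For $\varphi\ge0$, sandwich the indicator between two such functions $\varphi_0$. Monotonicity in $a$ and continuity of $H^\varphi$, which follows from Lemma \ref{limit}(1), give (2). A general $\varphi$ is the difference of its positive and negative parts.

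For (3), $c_t$ consists of those of the blocks
\[
\frac{n^{1/2}}{K}(1,v_t),\qquad\frac{n}{K^{3/2}}\cdot\frac{x_t-W(t^*)}{\sqrt n},\qquad\frac{n^{3/2}}{K^2}\cdot\frac{t-t^*}{n}
\]
that are present in the design. The prefactor of the last block present is one, and the earlier prefactors tend to zero. The ergodic theorem and the continuous mapping theorem give the claims on $\Sigma_n$ and the fourth moments. Finally,
\[
\E[e^{iu^\top G_n}\mid\G]=\prod_t\cos(u^\top c_t/\sqrt n)=e^{-u^\top\Sigma_nu/2}+o_P(1).\qedhere
\]
\end{proof}

The next two lemmas allow us to treat convex losses without any smoothness or growth condition. Write $\mathcal A^\epsilon$ for the closed $\epsilon$-neighbourhood of a set $\mathcal A$, and $\partial\Phi$ for a subdifferential.

\begin{lemma}\label{gradient}
Let $\Phi:\R^p\to\R$ be convex, let $\mathcal A$ be a compact subset of $\{\|g\|\le L\}$, and let $\Xi$ be uniform on $[-w,w]^p$. For $r>0$ and $0<\epsilon\le1$,
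\[
P\{\partial\Phi(b)\cap\mathcal A\ne\emptyset\text{ for some }\|b-\Xi\|\le r\}
\le P\{\nabla\Phi(\Xi)\in\mathcal A^\epsilon\}+\frac{4p^2(L+2)r}{\epsilon w}.
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal A$ contains a subgradient of $\Phi$. Let $\Phi^*$ be the convex conjugate, and put $\Psi(b)=\sup_{\|g\|\le L+2}\{g^\top b-\Phi^*(g)\}$. This function is finite, convex and $(L+2)$-Lipschitz. Its conjugate agrees with $\Phi^*$ on the ball of radius $L+2$. Hence
\begin{equation}\label{same}
g\in\partial\Psi(b)\iff g\in\partial\Phi(b)\qquad\text{whenever }\|g\|<L+2.
\end{equation}

Let $g_0\in\partial\Psi(u)$ and $g\in\partial\Psi(b)$, with $\|b-u\|\le r$. The convex function $\Psi_0(z)=\Psi(u+z)-\Psi(u)-g_0^\top z$ is nonnegative, so $r\|g-g_0\|\le\max_{\|z\|\le2r}\Psi_0(z)$. The ball of radius $2r$ lies in the convex hull of the points $\pm l\iota_j$, where $l=2r\sqrt p$ and the $\iota_j$ are the coordinate vectors. Therefore
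\[
r\|g-g_0\|\le\sum_{j=1}^p\{\Psi(u+l\iota_j)+\Psi(u-l\iota_j)-2\Psi(u)\}.
\]
The integral of the $j$th term over $u_j\in[-w,w]$ telescopes into two integrals of first differences over intervals of length $l$. It is thus at most $2(L+2)l^2$. At $u=\Xi$, the right side consequently has mean at most $4p^2(L+2)r^2/w$.

By Markov's inequality, outside an event of probability $4p^2(L+2)r/(\epsilon w)$, all these differences $g-g_0$ have norm at most $\epsilon$. If also $g\in\partial\Phi(b)\cap\mathcal A$, then \eqref{same} gives $g_0\in\mathcal A^\epsilon\cap\partial\Phi(\Xi)$. Since $\Phi$ is differentiable almost everywhere, the result follows.
\end{proof}

\begin{lemma}\label{signs}
Let nonrandom arrays $c_t\in\R^p$ and $q_t\in\R$, $t\le n$, satisfy $n^{-1}\sum_tc_tc_t^\top\to\Sigma$, $n^{-1}\sum_t\|c_t\|^4=O(1)$ and $\#\{t:q_t<1\}=o(n)$. Let compact sets $\Z^{(n)}$ converge in Hausdorff distance to a compact symmetric convex set $\Z$. For independent fair signs $S_t$,
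\[
\limsup_{n\to\infty}\ \sup_gP\Big\{n^{-1/2}\sum_tq_tc_tS_t\in g+\Z^{(n)}\Big\}\le P\{N(0,\Sigma)\in\Z\}.
\]
\end{lemma}

\begin{proof}
It suffices to argue along subsequences. Let $J=\{t:\|q_tc_t\|>n^{1/4}\}$. If $|J|\ge n^{3/4}$, then in some coordinate at least $n^{3/4}/p$ of the $q_tc_t$ exceed $n^{1/4}/\sqrt p$ in absolute value. By (P4), the probability is $O(n^{1/4-3/8})\to0$.

Otherwise, let $I=\{t\notin J:q_t\ge1\}$ and condition on the signs outside $I$, which only changes $g$. The remaining summands have norm at most $n^{-1/4}$. As $I$ omits $o(n)$ indices, the Cauchy--Schwarz inequality shows that their total covariance satisfies
\[
\Sigma_n'\succeq n^{-1}\sum_{t\in I}c_tc_t^\top\to\Sigma.
\]
If ${\rm tr}\,\Sigma_n'\to\infty$, the central limit theorem in a coordinate with diverging variance makes the probability tend to zero. If $\Sigma_n'\to\Sigma'\succeq\Sigma$, the sum converges in law to $N(0,\Sigma')$. By the portmanteau theorem, the upper limit is then at most $\sup_gP\{N(0,\Sigma')\in g+\Z\}$. Apply (P5).
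\end{proof}

\section*{Appendix C: Proofs of the main results}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

The density of $\varepsilon_1$ is bounded. Hence, w.p.a.1,
\begin{equation}\label{good}
n^{-2}\le|\varepsilon_t|\le n^{2/\nu}\ \text{ and }\ \|\tX_t\|\le n\ \text{ for all }t,\qquad \|P_n\|+\|P_n^{-1}\|\le n.
\end{equation}
Since the density has bounded variation, shifting $e_t$ by $z$ changes its conditional law by at most $C|z|/\sigma_t$ in total variation.

Put $\delta_n(a)=\exp(m_n+a\sqrt K)$, so that $\sigma_t=\delta_n(h_t)$. For fixed $a<a'$, the ratio $\delta_n(a')/\delta_n(a)$ eventually exceeds every power of $n$. We reparametrize by $\gamma-\gamma_0=P_n^\top b$. Residuals then equal $e_t-\tX_t^\top b$, and under \eqref{good}, $\log\|b\|$ is within $\log n$ of $\log\|\gamma-\gamma_0\|$.

\begin{proof}[\bf Proof of Theorem \ref{lad}]
The LAD estimator corresponds to a minimizer $\widehat b$ of
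\[
F(b)=K^{-1}\sum_t(|e_t-\tX_t^\top b|-|e_t|).
\]
Define $\widehat a$ by $\|\widehat b\|=\delta_n(\widehat a)$. It suffices to show that $\widehat a\to_D\xi$.

Fix $0<a_1<a<a_2$, and let $b=\delta_n(a)u$ with $\|u\|=1$. Under \eqref{good} and for large $n$, a term with $h_t>a_2$ equals $-S_t\tX_t^\top b$. A term with $h_t\le a_1$ is within $2n^{2/\nu}\delta_n(a_1)$ of $|\tX_t^\top b|$. Every term is at most $|\tX_t^\top b|$ in absolute value. Thus
\[
\Big|\frac{F(\delta_n(a)u)}{\delta_n(a)}-H_n(a,u)+G_n^\top u\Big|
\le2\{H_n(a_2,u)-H_n(a_1,u)\}+\Big\|\frac1{\sqrt n}\sum_{h_t\le a_2}c_tS_t\Big\|+o(1).
\]
The last sum has $O_P(K)$ terms. By Lemma \ref{local}(3) and the Cauchy--Schwarz inequality, the norm has conditional second moment $O_P(\sqrt{K/n})\to0$. Letting $a_1,a_2\to a$ and using Lemma \ref{local}(2), we obtain
\begin{equation}\label{sphere}
\min_{\|b\|=\delta_n(a)}\frac{F(b)}{\delta_n(a)}=\mu_n(a)+o_P(1),\qquad
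\mu_n(a):=\min_{\|u\|=1}\{H_n(a,u)-G_n^\top u\}.
\end{equation}

Let $\xi_n=\inf\{a\ge0:\mu_n(a)\ge0\}$. By Lemmas \ref{limit} and \ref{local}, $\xi_n\to_D\xi$. For fixed $a$, $\mu_n(a)$ converges in law to a variable that is almost surely nonzero. Apart from events of vanishing probability, \eqref{sphere} therefore has two consequences.
\begin{itemize}
\item If $\xi_n<a$, then $F>0=F(0)$ on the sphere of radius $\delta_n(a)$. Convexity gives $\widehat a<a$.
\item If $\xi_n>a$, then $F(\widehat b)\le-\delta_n(a)/n$. Since $|F(b)|\le n^2\|b\|$, we get $\widehat a\ge a-3\log n/\sqrt K$.
\end{itemize}
Applying these on a fine finite grid of values of $a$ gives $\widehat a-\xi_n\to_P0$. Hence $\widehat a\to_D\xi$, jointly with the limits in Lemma \ref{local}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{median}]
Here $H(a,b)=T(a)|b|$. By scaling, $T(a)$ has the law of $(a/\omega)^2T_0$ with $T_0=T(\omega)$. Thus $P(\xi\le a)=P\{|G|\le(a/\omega)^2T_0\}$. Apply (P6) to each side of $R$.
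\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{convex}]
Fix $a'>a$, and put $Q=\{t:h_t\le a'\}$ and $r=n\delta_n(a)$. Let $\psi$ be the right derivative of $\rho_n$, and let $\psi_\pm=\psi(\pm\delta_n(a'+1))$. By Assumption D, $\psi_-<0<\psi_+$. Multiplying $\rho_n$ by a $\G$-measurable constant, we may assume that $\psi_+-\psi_-=2$. Define
\[
\Phi(b)=\frac1K\sum_{t\notin Q}\rho_n(e_t-\tX_t^\top b),\qquad
\mathcal A=\Big\{\frac1K\sum_{t\in Q}u_t\tX_t:\ \psi_-\le u_t\le\psi_+\Big\}.
\]
The set $\mathcal A$ is $\G$-measurable and lies in $\{\|g\|\le n\}$ w.p.a.1. It is a translate of the symmetric convex set with support function $H_n(a',\cdot)$.

\emph{Step 1: the first-order condition.} Suppose that \eqref{good} holds and $\Lambda_n(\widehat\gamma_\rho)\le a$. The corresponding minimizer $b$ has $\|b\|\le r$. For large $n$, its residuals on $Q$ are smaller than $\delta_n(a'+1)$ in absolute value. All subgradients of $\rho_n$ at these residuals lie in $[\psi_-,\psi_+]$. The first-order condition therefore implies the event
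\[
E=\{\partial\Phi(b)\cap\mathcal A\ne\emptyset\text{ for some }\|b\|\le r\}.
\]

\emph{Step 2: moving the condition to $b=0$.} Given $\G$, let $\Xi$ be uniform on $[-n^3r,n^3r]^p$ and independent of the errors. The function $\Phi(\Xi+\cdot)$ is obtained from $\Phi$ by replacing $e_t$ with $e_t-\tX_t^\top\Xi$ for $t\notin Q$. W.p.a.1, this changes the conditional law of these errors by at most
\[
C\sum_{t\notin Q}\frac{\|\tX_t\|\,n^3r}{\sigma_t}\le Cn^6\frac{\delta_n(a)}{\delta_n(a')}\to0
\]
in total variation. Make this replacement, apply Lemma \ref{gradient} for fixed errors with $L=n$, $\epsilon=1/n$ and $w=n^3r$, and then undo the replacement. The remainder in the lemma is $O(1/n)$, so
\begin{equation}\label{atzero}
P(E\mid\G)\le P\Big\{-\frac1{\sqrt n}\sum_{t\notin Q}c_t\psi(e_t)\in\mathcal A^{1/n}\ \Big|\ \G\Big\}+o_P(1).
\end{equation}
Here we used that $\rho_n$ is almost surely differentiable at every $e_t$.

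\emph{Step 3: comparison with the LAD score.} Draw $\varepsilon_t^+$ and $\varepsilon_t^-$ from the laws of $\varepsilon_1$ given $\varepsilon_1>0$ and given $\varepsilon_1<0$, independently of each other, of the fair signs $S_t$ and of $\G$. We may realize $\varepsilon_t$ as $\varepsilon_t^\pm$ when $S_t=\pm1$. For $t\notin Q$,
\[
\psi(e_t)=\frac{\psi(\sigma_t\varepsilon_t^+)+\psi(\sigma_t\varepsilon_t^-)}2+q_tS_t,\qquad
q_t=\frac{\psi(\sigma_t\varepsilon_t^+)-\psi(\sigma_t\varepsilon_t^-)}2.
\]
Set $q_t=0$ on $Q$. W.p.a.1, all $|\varepsilon_t^\pm|$ exceed $n^{-2}$. Monotonicity of $\psi$ then gives $q_t\ge1$ whenever $h_t>a'+2$, which is true for all but $O_P(K)$ dates.

Condition on $\G$ and all $\varepsilon_t^\pm$. The event on the right of \eqref{atzero} says that $n^{-1/2}\sum_tq_tc_tS_t$ lies in a fixed translate of the convex set with support function $H_n(a',\cdot)+\|\cdot\|/n$. By Lemma \ref{local} and Skorokhod's representation along subsequences, we may suppose that the hypotheses of Lemma \ref{signs} hold almost surely, with $\Z=\Z_{a'}$. That lemma and the reverse Fatou lemma give
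\[
\limsup_nP(E)\le P(G\in\Z_{a'})=P(\xi\le a').
\]
Let $a'\downarrow a$.
\end{proof}

For the remaining proofs, put $Z_{nt}=\sqrt nD_n^{-1}Z_t$ and $M_n=n^{-1}\sum_tZ_{nt}Z_{nt}^\top$. Then
\[
\max_t\|Z_{nt}\|=o_P(n^{1/4}),\qquad n^{-1}\sum_t\|Z_{nt}\|^4=O_P(1).
\]
By \eqref{strong} and the ergodic theorem on blocks of length $\epsilon n$, $M_n\to_DM$ jointly with the earlier limits. The matrix $M$ is almost surely positive definite. Assumption C gives $\E\zeta_1^2<\infty$, so
\[
D_n(\overline\lambda-\lambda_0)=M_n^{-1}n^{-1/2}\sum_tZ_{nt}\zeta_t=O_P(1).
\]
Let $\Delta_t=\log|\widehat e_t|-\log|e_t|$. For each fixed $\epsilon>0$, \eqref{good} implies that, w.p.a.1,
\begin{equation}\label{loud}
|\Delta_t|\le n^{-2}\qquad\text{whenever }h_t>\widehat a+\epsilon.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{twostep}]
\emph{Step 1: small residuals.} For any $p+1$ dates there are $\G$-measurable numbers $u_t$ with $\max|u_t|=1$ and $\sum u_tX_t/\sigma_t=0$. Then $\sum u_t\widehat e_t/\sigma_t=\sum u_t\varepsilon_t$, which has a bounded conditional density. A union bound shows that, w.p.a.1, at most $p$ dates have $|\widehat e_t|<n^{-p-2}\sigma_t$. These must be the $p$ dates with zero residuals.

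\emph{Step 2: exceptional dates.} Let $\mathcal E$ be the set of dates with $h_t\le\widehat a+1$ for which $\widehat e_t=0$ or $|\tX_t^\top\widehat b|<\|\widehat b\|/n$. Put $\varphi_\epsilon(z)=(2-|z|/\epsilon)_+$. W.p.a.1,
\[
|\mathcal E|\le p+K\max_{\|b\|=1}H_n^{\varphi_\epsilon}(\widehat a+1,b).
\]
By Lemma \ref{limit}(1) and the density of $v$, $H^{\varphi_\epsilon}(a,b)\downarrow0$ as $\epsilon\downarrow0$ for every unit vector $b$. The convergence is uniform in $b$ by Dini's theorem. Hence $|\mathcal E|=o_P(K)$. Lemma \ref{local}(2), with $\varphi(z)=(|z|-L)_+$, coordinate vectors $b$ and $L\to\infty$, controls the large values of $v_t$. Therefore
\begin{equation}\label{except}
K^{-1}\sum_{t\in\mathcal E}\|Z_{nt}\|\to_P0.
\end{equation}

For $t\notin\mathcal E$ with $h_t\le\widehat a+1$, Step 1 and \eqref{good} give
\[
\max\{n^{-p-2}\sigma_t,\ \|\widehat b\|/n-n^{2/\nu}\sigma_t\}\le|\widehat e_t|\le n^{2/\nu}\sigma_t+n\|\widehat b\|.
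\]
Thus $|\widehat e_t|$ is within a factor $n^C$ of $\max(\sigma_t,\|\widehat b\|)$. Uniformly over these dates,
\begin{equation}\label{quiet}
\Delta_t=\sqrt K(\widehat a-h_t)_++O(\log n).
\end{equation}
On the dates of $\mathcal E$ with nonzero residuals, $\max|\Delta_t|=O_P(\sqrt K)$. Finally, Lemma \ref{local}(1)--(2) gives, locally uniformly in $a$,
\begin{equation}\label{theta}
\Theta_n(a):=K^{-1}\sum_{h_t\le a}Z_{nt}\to_DT(a)\overline Z(r^*).
\end{equation}

\emph{Step 3: least squares.} By \eqref{loud}--\eqref{theta},
\[
K^{-3/2}\sum_{\widehat e_t\ne0}Z_{nt}\Delta_t=\int_0^{\widehat a}\Theta_n(a)\,da+o_P(1)\to_D\overline Z(r^*)\int_0^\xi T(a)\,da.
\]
Omitting $p$ dates changes $M_n$ and $n^{-1/2}\sum_tZ_{nt}\zeta_t$ by $o_P(1)$. Hence
\[
D_n(\widehat\lambda_{\rm LS}-\lambda_0)=\{M_n+o_P(1)\}^{-1}\Big\{O_P(1)+n^{-1/2}\sum_{\widehat e_t\ne0}Z_{nt}\Delta_t\Big\}.
\]
Since $K^{3/2}/\sqrt n=n^{3\kappa-1/2}\to\infty$, part (1) follows.

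\emph{Step 4: LAD.} The normalized estimator in part (2) minimizes the convex function $\sum_{\widehat e_t\ne0}\phi_t(\zeta_t+\Delta_t,u)$ of $u$, where
\[
\phi_t(z,u)=\frac n{K^2}\Big\{\Big|z-\frac KnZ_{nt}^\top u\Big|-|z|\Big\}.
\]
Note that $|\phi_t|\le|Z_{nt}^\top u|/K$ and that $\phi_t$ is $2$-Lipschitz in $z$. In (U) and (T), $n/K^2\to0$ and $(K/n)\max_t\|Z_{nt}\|\to_P0$. Also, $\E(|\zeta_1-z|-|\zeta_1|)=f_\zeta(0)z^2\{1+o(1)\}$ as $z\to0$. Computing the conditional mean and variance gives, for fixed $a$ and $u$,
\begin{equation}\label{quad}
\sum_{h_t>a}\phi_t(\zeta_t,u)=f_\zeta(0)u^\top M_nu+o_P(1).
\end{equation}

Choose multiples $a_1<\widehat a<a_2$ of $\epsilon$, each at a distance between $\epsilon$ and $2\epsilon$ from $\widehat a$. Since $\widehat a$ is tight, \eqref{quad} holds at $a=a_2$. By \eqref{loud}, adding $\Delta_t$ changes that sum by $O(1/n)$. If $h_t\le a_1$ and $t\notin\mathcal E$, then \eqref{quiet} gives $\zeta_t+\Delta_t>1$, so the term equals $-Z_{nt}^\top u/K$. The dates in $\mathcal E$ and those with $a_1<h_t\le a_2$ are negligible as $n\to\infty$ and then $\epsilon\downarrow0$, by \eqref{except} and Lemma \ref{local}(2). For each $u$, the objective is therefore
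\[
f_\zeta(0)u^\top M_nu-\Theta_n(\widehat a)^\top u+o_P(1).
\]
Convexity makes the approximation uniform on compact sets and gives convergence of the minimizers, as in Pollard (1991). With \eqref{theta}, this proves part (2).

\emph{Step 5: the limit is not zero.} Let $B^\circ$ be the residual from projecting $B$ on $(1,r)$ in $L^2[0,1]$. The $\vartheta_0$-block of $M^{-1}\overline Z(r^*)$ is $(\int_0^1B^\circ B^{\circ\top})^{-1}B^\circ(r^*)$. Moreover,
\[
\vartheta_0^\top B^\circ(r^*)=-\int_0^1\{1+12(r^*-\tfrac12)(r-\tfrac12)\}\,\vartheta_0^\top\{B(r)-B(r^*)\}\,dr.
\]
This is negative when $1/3<r^*<2/3$, an event of positive probability.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{all}]
Let the intercept $\gamma_{01}$ be uniform on a short interval, with the other coefficients fixed so that $\gamma_0\in O$. Given $\G$, the laws of $(y,\gamma_{01})$ and $(y,\gamma_{01}+z)$ differ by at most $C|z|(1+ne^{-m_n})$ in total variation. Put $r=n^{-2}e^{m_n}$. The events $\{|\check\gamma_1-\gamma_{01}-3jr|\le r\}$, for integers $0\le j\le\sqrt n$, are disjoint. Their conditional probabilities differ by at most $Cn^{-3/2}(e^{m_n}+n)=o_P(1)$. The event with $j=0$ therefore has conditional probability at most $n^{-1/2}+o_P(1)$. This proves the first claim.

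Next apply Lemma \ref{local}(2) with $K=\sqrt n$, and fix $a>0$. Since $H(a,\cdot)$ is a norm, w.p.a.1 every unit vector $b$ has $|b^\top\tX_t|\ge n^{-2}$ for some $t$ with $h_t\le a$. Thus $\|V_n\|^{1/2}\le n^3\exp(m_n+an^{1/4})$ w.p.a.1. As $a$ is arbitrary,
\begin{equation}\label{vn}
\log\|V_n\|^{1/2}\le m_n+o_P(n^{1/4}).
\end{equation}
In particular, $V_n\to_P0$. Under normal errors and the prior $\gamma_0\sim N(0,I_p)$, the posterior of $V_n^{-1/2}\gamma_0$ is normal with covariance $(\varsigma^{-2}I_p+V_n)^{-1}\to_P\varsigma^2I_p$. The second claim follows from (P5).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{repair}]
All bounds below involve only the errors and regressors, so they are uniform in $\gamma_0$. By \eqref{loud}, $h_{\widehat t}\le\widehat a+1$ w.p.a.1. By Lemma \ref{local}(1), all dates with $h_t\le\widehat a+1$ are within $O_P(K)=o_P(n^{4/5})$ of $t^*$. W.p.a.1 they are all deleted, and $|\Delta_t|\le n^{-2}$ on the remaining dates.

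The deleted dates form, w.p.a.1, a subinterval of the $\G$-measurable set $I=\{t:|t-t^*|\le2n^{4/5}\}$. The Cauchy--Schwarz inequality gives $\sum_{t\in I}\|Z_{nt}\|^2=O_P(n^{9/10})$. By Kolmogorov's maximal inequality given $\G$, the sums of $Z_{nt}\zeta_t$ over subintervals of $I$ are uniformly $o_P(\sqrt n)$. The deletion thus changes $M_n$ and $n^{-1/2}\sum_tZ_{nt}\zeta_t$ by $o_P(1)$. This proves $D_n(\widetilde\lambda-\overline\lambda)\to_P0$.

It follows that the weights equal $\sigma_t^{-2}\exp(u_t^\top k_n)$, where $u_t=n^{-1/4}Z_{nt}$, $k_n=O_P(n^{-1/4})$, and $\max_t\|u_t\|\le1$ w.p.a.1. Put $w_t=V_n^{1/2}X_t/\sigma_t$, so that $\sum_tw_tw_t^\top=I_p$. Then
\[
V_n^{-1/2}(\widetilde\gamma-\gamma_0)=\Big(\sum_te^{u_t^\top k_n}w_tw_t^\top\Big)^{-1}\sum_te^{u_t^\top k_n}w_t\varepsilon_t.
\]
The matrix tends to $I_p$ in probability. By \eqref{good}, the last sum has norm at most $n^C$ w.p.a.1. Together with \eqref{vn}, this proves the second claim.

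Suppose finally that $\E\varepsilon_1=0$ and $\E\varepsilon_1^2=\varsigma^2<\infty$. Expand $e^{u_t^\top k}$ in monomials of $k$. For each multi-index $j$, the vector $\sum_tu_t^jw_t\varepsilon_t$ has conditional second moment at most $p\varsigma^2$. With $q$ the dimension of $Z_t$, we obtain, w.p.a.1,
\[
\E\Big[\sup_{\|k\|\le\epsilon}\Big\|\sum_t(e^{u_t^\top k}-1)w_t\varepsilon_t\Big\|\ \Big|\ \G\Big]\le\varsigma\sqrt p\,(e^{q\epsilon}-1).
\]
Since $k_n\to_P0$ and $\sum_tw_t\varepsilon_t=V_n^{-1/2}(\overline\gamma-\gamma_0)=O_P(1)$, the last claim follows.
\end{proof}

\end{document}
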